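\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\GDA}{\mathrm{GDA}}
\newcommand{\CayA}{\mathrm{CayA}}
\newcommand{\CorPA}{\mathrm{CorPA}}
\newcommand{\RegPA}{\mathrm{RegPA}}
\newcommand{\VIF}{\mathrm{VIF}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\title{When Orthogonalization Approximates General Dominance:\\
A Spectral Characterization for Arbitrary Correlation Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General Dominance (GD), the Shapley decomposition of $R^2$, is routinely replaced by measures that orthogonalize the predictors and then reallocate importance (ORMs). The evidence for this practice consists of simulations and special cases. We determine when orthogonalization works, for every number of predictors and every positive-definite correlation matrix $\Sigma$. Up to absolute constants, the smallest normalized mean squared error that any orthogonalization attains against GD equals $\sum_k\{(\mu_k-1)/(\mu_k+1)\}^4$, where the $\mu_k$ are the eigenvalues of a \emph{balanced} diagonal rescaling of $\Sigma$. Thus a dominant principal component or a near-exact collinearity has a bounded cost, however extreme it is. Johnson's minimal transformation of the balanced predictors is within an absolute factor of the best orthogonalization for every $\Sigma$. Without balancing it can be worse by an unbounded factor, whatever reallocation is used. When the dependence is spread over many predictors, we find the exact leading error of the best ORM and attain it with an explicit doubly stochastic reallocation. As consequences, Relative Weights is asymptotically optimal among all ORMs under weak correlation, and under compound symmetry its leveling error is governed by $\lambda_1/\sqrt p$, a diagnostic previously found by simulation.
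\end{abstract}

\section{Introduction}
Relative importance analysis divides the explained variance of a linear model among its predictors \citep{gromping2015}. For correlated predictors the usual benchmark is General Dominance (GD) \citep{budescu1993}, which is the value of \citet{shapley1953} for the game whose payoffs are the sub-model $R^2$ values. Its definition involves exponentially many regressions, although it can be estimated by sampling \citep{bell2024}.

Applied work often uses a closed-form substitute. The predictors are replaced by the nearest orthonormal set \citep{johnson1966}, and the squared correlations of the response with this set are handed back to the original predictors. The Green--Carroll--DeSarbo measure (GCD) \citep{green1978} and Relative Weights (RW) \citep{genizi1993,johnson2000} both have this form. \citet{chang2025} call such methods \emph{Orthogonalization-Reallocation Measures} (ORMs).

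It is not evident why one orthogonalization should imitate an average over all sub-models. \citet{thomas2014} showed that RW equals GD for two predictors, but rejected its derivation in general. For more predictors, the support comes from simulations \citep{lebreton2004,chang2025}. \citet[Section~4.2.1]{chang2025} asked whether some orthogonalization improves on Johnson's, and examined the question numerically for three predictors. \citet{chang2026} characterized the \emph{a priori bias} of an ORM through the row-sums of its reallocation matrix and removed it by Sinkhorn--Knopp scaling. They also described the \emph{leveling problem} of RW under compound symmetry. They left open why ORMs approximate GD at all. To our knowledge, no result determines the size of the error for a general correlation matrix, or compares an ORM with all of its competitors.

We study these questions in the response model of \citet{chang2026}. There are three main results.
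\begin{itemize}
\item We characterize the error of the best orthogonalization, up to absolute constants, by a sum over the eigenvalues of a rescaled correlation matrix (Theorem~\ref{thm:main}). No assumption is made on the dimension, the eigenvectors or the Variance Inflation Factors (VIFs). The upper bound explains why orthogonalization works, and the lower bound shows that it works in no other case.
\item We show that Johnson's transformation, applied after a fixed-point rescaling of the predictors, is within an absolute factor of the best orthogonalization for every correlation matrix (Theorem~\ref{thm:balance}). The rescaling cannot be omitted (Proposition~\ref{prop:unequal}).
\item When the dependence is diffuse, we compute the minimum error over all orthogonalizations and all reallocations, with its exact constant, and give an explicit ORM that attains it (Theorem~\ref{thm:sharp}).
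\end{itemize}

Section~\ref{sec:measures} defines the measures and the loss. Section~\ref{sec:main} states the three theorems, and Section~\ref{sec:bench} applies them to particular correlation structures. Section~\ref{sec:disc} discusses their scope. The proofs are collected in the Appendix.

\section{Relative Importance Measures}\label{sec:measures}
Let $X=[x_1,\ldots,x_p]$ have linearly independent standardized columns. Put $\Sigma=X^\top X$, $P=\{1,\ldots,p\}$ and $\VIF_i=(\Sigma^{-1})_{ii}$. We identify the span of $X$ with $\mathbb R^p$ and let $u$ be the unit vector along the fitted response. All importance values are divided by $R^2_{y\cdot X}$.

\subsection{General Dominance}
Let $\Pi_S$ be the orthogonal projection onto the span of $\{x_j:j\in S\}$, so that the normalized $R^2$ of the sub-model $S$ is $u^\top\Pi_Su$. Let $q_i(S)$ be the unit vector along the residual of $x_i$ on the predictors in $S\setminus\{i\}$. For $i\notin S$ we have $\Pi_{S\cup\{i\}}-\Pi_S=q_i(S)q_i(S)^\top$. The GD value of $x_i$ is therefore $D_i=u^\top M_iu$, where
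\begin{equation}\label{eq:M}
M_i=\frac1p\sum_{S\subseteq P\setminus\{i\}}\binom{p-1}{|S|}^{-1}q_i(S)q_i(S)^\top
=\int_0^1\E\left[q_i(S_t)q_i(S_t)^\top\right]dt.
\end{equation}
Here $S_t$ contains each index independently with probability $t$. The integral form is due to \citet{owen1972}. Note that $\tr M_i=1$.

\subsection{Orthogonalization-Reallocation Measures}
An ORM consists of an orthonormal basis $\tilde Z=[\tilde z_1,\ldots,\tilde z_p]$ of the predictor space and a $p\times p$ matrix $A=(a_{ij})$. Both may depend on $X$ in any way, but not on the response. The importance assigned to $x_i$ is
\[
D^{\tilde Z}_{A,i}=u^\top N_iu,\qquad N_i=\sum_{j=1}^pa_{ij}\tilde z_j\tilde z_j^\top .
\]
The standard choice of basis is Johnson's minimal transformation $Z=X\Sigma^{-1/2}$. With this basis, $A=I$ gives Johnson's original measure $w^2$. The choice $\CorPA_{ij}=(\Sigma^{1/2})_{ij}^2$ gives RW, and $\RegPA_{ij}=(\Sigma^{-1/2})_{ij}^2/\VIF_j$ gives GCD. The benchmark reallocation of \citet{chang2025} is $\GDA^{\tilde Z}_{ij}=\tilde z_j^\top M_i\tilde z_j$.

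\subsection{The Approximation Loss}
As in \citet{chang2025,chang2026}, we fix $\Sigma$ and draw $u$ uniformly from the unit sphere. Define
\begin{equation}\label{eq:loss}
L(\tilde Z,A)=\frac{p(p+2)}2\,\E_u\sum_{i=1}^p\left(D^{\tilde Z}_{A,i}-D_i\right)^2 .
\end{equation}
To fix the scale, giving equal importance to $p$ uncorrelated predictors has loss $p-1$.

\begin{proposition}[Decomposition of the loss]\label{prop:loss}
Let $r_i$ be the $i$-th row-sum of $A$. Then
\begin{align}
L(\tilde Z,A)&=\sum_i\|M_i-N_i\|_F^2+\tfrac12\sum_i(r_i-1)^2\label{eq:frob}\\
&=L(\tilde Z,\GDA^{\tilde Z})+\|A-\GDA^{\tilde Z}\|_F^2+\tfrac12\sum_i(r_i-1)^2 .\label{eq:pyth}
\end{align}
\end{proposition}

Appendix~\ref{app:loss} contains the short proof. The last term of Eq.~\eqref{eq:pyth} is the a priori bias, and the middle term contains the leveling problem. The first term depends only on the basis, and no reallocation can reduce it.

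\section{The Approximation Error and Its Minimization}\label{sec:main}

\subsection{Characterization of the Error}
Multiplying the predictors by positive weights leaves GD unchanged, but it changes Johnson's transformation. For a positive diagonal matrix $W$, define
\begin{equation}\label{eq:C}
G=W\Sigma W,\qquad Z_W=XWG^{-1/2},\qquad C=(G-I)(G+I)^{-1}.
\end{equation}
Weighted transformations of this kind go back to \citet{carlson1957}, and \citet{shabuz2019} use response-dependent variants of the minimal transformation for relative importance. The Cayley transform $C$ has its eigenvalues in $(-1,1)$. With $\mu_1,\ldots,\mu_p$ the eigenvalues of $G$, put
\begin{equation}\label{eq:Theta}
\Theta_W=\tr(C^4)=\sum_{k=1}^p\left(\frac{\mu_k-1}{\mu_k+1}\right)^4,
\qquad \Theta_*=\inf_W\Theta_W .
\end{equation}

\begin{theorem}[Spectral characterization]\label{thm:main}
There is an absolute constant $K_1$ such that the following hold for every $p$ and every positive-definite correlation matrix $\Sigma$.
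\begin{enumerate}
\item[(i)] For every $W$, \ $L(Z_W,I)\le9\pi^2\,\Theta_W$.
\item[(ii)] For every ORM, \ $L(\tilde Z,A)+\|A-I\|_F^2\ge\Theta_*/K_1$.
\end{enumerate}
In particular,
\[
\Theta_*/K_1\;\le\;\min_{\tilde Z}L(\tilde Z,I)\;\le\;9\pi^2\,\Theta_* .
\]
\end{theorem}

The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. Part (i) gives two reasons for the success of orthogonalization. First, an eigenvalue near one enters only through the fourth power of its deviation, because the first-order errors of a sub-model and of its complement cancel. Second, an extreme eigenvalue adds less than one to $\Theta_W$, on a scale where failure means a loss of order $p$. What matters is the number of extreme eigenvalues, and their size is irrelevant.

Part (ii) is the converse. Along any sequence of correlation matrices, some orthogonalization has loss $o(p)$ if and only if the predictors can be rescaled so that all but $o(p)$ eigenvalues are $1+o(1)$. The term $\|A-I\|_F^2$ cannot be dropped, since RW is exact when the predictors form mutually uncorrelated pairs.

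\subsection{Optimal Orthogonalization via Balancing}
Theorem~\ref{thm:main} leaves the weights to be chosen. Call $W$ \emph{balanced} if $C$ has zero diagonal. Equivalently, every diagonal entry of $G(G+I)^{-1}$ is $1/2$, so that each predictor uses half a degree of freedom in the ridge regression on $XW$ with unit penalty. This is a ridge version of the equal-leverage scaling of \citet{forster2002}, and it resembles the scaling by unique variances in factor analysis \citep{harris1962}. For $\nu\in(0,\infty)^p$ let
\begin{equation}\label{eq:sigma}
\sigma_i(\nu)=\min_\beta\Big\{\Big|x_i-\sum_{j\ne i}\beta_jx_j\Big|^2+\sum_{j\ne i}\nu_j\beta_j^2\Big\}
=\frac1{[(\Sigma+\diag\,\nu)^{-1}]_{ii}}-\nu_i ,
\end{equation}
where the second form is the Schur complement formula.

\begin{theorem}[Optimality of the balanced transformation]\label{thm:balance}
Every $\Sigma$ has a unique balanced weight matrix $W_b=\diag(\nu)^{-1/2}$, where $\nu=\sigma(\nu)$. The iteration $\nu\leftarrow\sigma(\nu)$ converges geometrically to this fixed point from any positive start. Write $Z_b$ and $\Theta_b$ for $Z_{W_b}$ and $\Theta_{W_b}$. There is an absolute constant $K_2$ such that $\Theta_b\le K_2\Theta_*$. Consequently, for every $p$ and $\Sigma$,
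\[
L(Z_b,I)\le9\pi^2K_1K_2\,\min_{\tilde Z}L(\tilde Z,I).
\]
\end{theorem}

See Appendix~\ref{app:balance} for the proof. The competing bases on the right may use the results of all $2^p$ regressions, whereas each balancing step is one matrix inversion. Theorem~\ref{thm:main}(i) holds for every $W$, so stopping early still leaves a computable error bound.

\subsection{Optimal Reallocation}
The matrix $C$ also supplies a reallocation, which we call the Cayley-based reallocation:
\begin{equation}\label{eq:cay}
\CayA_{ij}=C_{ij}^2\quad(i\ne j),\qquad \CayA_{ii}=1-\sum_{j\ne i}C_{ij}^2 .
\end{equation}
Since $C$ is a symmetric contraction, $\CayA$ is doubly stochastic. It therefore has no a priori bias \citep[Proposition~1]{chang2026}. Algorithm~\ref{alg} summarizes the resulting measure.

\begin{algorithm}[htb]
\caption{The balanced ORM}\label{alg}
\begin{algorithmic}
\Require The correlation matrix $\Sigma$ and the predictor--response correlations $\rho_{xy}$
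\State Starting from $\nu=(1,\ldots,1)$, iterate $\nu\leftarrow\sigma(\nu)$ by Eq.~\eqref{eq:sigma} until convergence
\State Set $W=\diag(\nu)^{-1/2}$ and form $G$, $C$ and $\CayA$ by Eqs.~\eqref{eq:C} and~\eqref{eq:cay}
\State Set $\rho_{zy}=G^{-1/2}W\rho_{xy}$
\Ensure The unnormalized importance values $\sum_j\CayA_{ij}\,\rho_{z_jy}^2$, $i=1,\ldots,p$
\end{algorithmic}
\end{algorithm}

Let $\eps_i=(C^2)_{ii}$, which measures how strongly $x_i$ takes part in the departure from orthogonality. We have $\|\CayA-I\|_F^2\le2\sum_i\eps_i^2\le2\Theta_W$, so Theorem~\ref{thm:main}(i) and Eq.~\eqref{eq:frob} give
\begin{equation}\label{eq:120}
L(Z_W,\CayA)\le(3\pi+\sqrt2)^2\,\Theta_W .
\end{equation}
A much sharper statement holds when the $\eps_i$ are small. Define
\[
\Omega_W=\sum_i\eps_i\left[(C^4)_{ii}+C_{ii}^2\right].
\]
For balanced weights, $\Omega_W/\Theta_W$ is a weighted average of the $\eps_i$. We call the dependence \emph{diffuse} when this ratio is small. This covers weak correlations. It also covers arbitrarily strong factors and collinearities, provided that they are few relative to $p$ and are spread evenly over the rescaled predictors. Finally, let $\Psi$ be the matrix obtained by applying $\mu\mapsto1-\sqrt\mu\,\log\mu/(\mu-1)$ to $G$, with value $0$ at $\mu=1$, and put
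\begin{equation}\label{eq:Lambda}
\Lambda_W=2\sum_{i\ne j}\Psi_{ij}^2+\frac19\sum_{i,j,k\ \mathrm{distinct}}C_{ij}^2C_{ik}^2 ,
\qquad L_{\min}=\min_{\tilde Z,A}L(\tilde Z,A).
\end{equation}

\begin{theorem}[The error of the best ORM]\label{thm:sharp}
For every $\zeta>0$ there is a constant $K_\zeta$ such that, for all $p$, $\Sigma$ and $W$, with $\mathcal R=\zeta\Theta_W+K_\zeta\Omega_W$,
\begin{equation}\label{eq:sharp}
\Lambda_W-\mathcal R\le L_{\min}\le L(Z_W,\CayA)\le\Lambda_W+\mathcal R,
\qquad \|\CayA-\GDA^{Z_W}\|_F^2\le\mathcal R .
\end{equation}
Moreover,
\begin{equation}\label{eq:floor}
L_{\min}\ge\frac1{18}\Big(\Theta_W-\sum_{i\ne j}C_{ij}^4\Big)-\mathcal R .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. When $\Omega_W/\Theta_W\to0$, the remainder can be taken to be $o(\Theta_W)$. Then $\CayA$ reproduces GDA to this accuracy, which corrects leveling, and no other pair $(\tilde Z,A)$ does better to leading order. By Eqs.~\eqref{eq:120} and~\eqref{eq:floor}, the best ORM then has loss of exact order $\Theta_W$, unless the pair terms $C_{ij}^4$ account for almost all of $\Theta_W$.

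\section{Analytical Benchmarks}\label{sec:bench}
The statements of this section are proved in Appendix~\ref{app:bench}.

\subsection{Weak Correlation}
\begin{corollary}[Asymptotic optimality of RW]\label{cor:weak}
As the spectral norm of $\Sigma-I$ tends to zero, uniformly in $p$,
\[
L(Z,\CorPA)=O\big(\tr(\Sigma-I)^4\big),\qquad
L(Z,\CorPA)-L_{\min}=o\big(\tr(\Sigma-I)^4\big).
\]
\end{corollary}
This justifies RW independently of the derivation criticized by \citet{thomas2014}. It is also consistent with the finding of \citet{chang2025} that the numerically optimal basis lies close to Johnson's.

\subsection{Dominant Principal Components}
\begin{corollary}[Factor structures]\label{cor:factor}
If $\Sigma$ differs from a positive diagonal matrix by a matrix of rank $k$, then $L(Z_b,I)$ and $L(Z_b,\CayA)$ are at most an absolute constant times $k$.
\end{corollary}
The bound covers every $k$-factor model and does not involve $p$, the loadings or the VIFs. RW has no such guarantee, even for $k=1$.

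\begin{corollary}[The scale $\lambda_1/\sqrt p$]\label{cor:cs}
Let all correlations equal $\rho=\rho_p\in(0,1)$, and suppose that $p\to\infty$ and $\lambda_1=1+(p-1)\rho\to\infty$. Then
\[
L_{\min}\to2,\qquad L(Z,\RegPA)\to2,\qquad L(Z,\CorPA)=(1+o(1))\left(2+\frac{\lambda_1^2}p\right).
\]
\end{corollary}
\citet{chang2025,chang2026} organize their guidelines around $\lambda_1/\sqrt p$, with empirical thresholds of $0.9$ and $1.5$. Corollary~\ref{cor:cs} derives this scale: the leveling error of RW equals the unavoidable error at $\lambda_1/\sqrt p=\sqrt2$. Their thresholds themselves refer to a different family of matrices.

\subsection{Unequal Loadings}
The last benchmark is a one-factor model with loadings $0.6$ and $0.8$ and slightly correlated pairs of residuals. Let $J_m$ be the $m\times m$ matrix of ones.

\begin{proposition}[Necessity of rescaling]\label{prop:unequal}
Let $p=2m$, $\gamma=p^{-1/4}$, $\ell=(3/5,4/5)^\top$, $\Delta=\diag(4/5,3/5)$, and
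\[
\Sigma=I_m\otimes\Delta\begin{pmatrix}1&\gamma\\ \gamma&1\end{pmatrix}\Delta+J_m\otimes\ell\ell^\top .
\]
As $p\to\infty$, all VIFs are eventually below $3$, and
\[
\min_AL(Z,A)=(1+o(1))\frac{\sqrt p}{98},\qquad L(Z_b,I)=O(1).
\]
\end{proposition}
Hence RW, GCD, the doubly stochastic corrections of GCD, and even GDA can be worse than the balanced transformation by an unbounded factor.

\section{Discussion and Conclusion}\label{sec:disc}
An orthogonal basis can stand in for GD exactly to the extent that the rescaled correlation matrix has a flat spectrum, with each outlying eigenvalue counted once. Johnson's transformation realizes this accuracy, up to an absolute factor, once the predictors are balanced. Under diffuse dependence, the squared entries of the Cayley transform complete it to an asymptotically optimal ORM.

The results have limits. The constants are not optimized, and the value of $K_1$ produced by our proof is very large. The loss is a squared error averaged over responses, so it does not guarantee the ranking for a given response. When the dependence is not diffuse, the optimal reallocation remains open. We have run no simulations, and we do not claim that the balanced ORM outperforms RW or GCD-SK for $p\le10$. That comparison is a natural next step.

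\appendix
\section{Technical Derivations and Proofs}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants unless stated otherwise. For a matrix $Y$, $Y^d$ is its diagonal part and $Y^\circ=Y-Y^d$. For a tuple $Y=(Y_1,\ldots,Y_p)$ of matrices, $\nn Y^2=\sum_i\|Y_i\|_F^2$.

When $W$ is fixed we drop it from the notation and use $Z_W$ as the coordinate basis $e_1,\ldots,e_p$. In these coordinates $XW=G^{1/2}$. Put $E_i=e_ie_i^\top$, $c_i=C^\circ e_i$ and $\kappa_i=(C^4)_{ii}+C_{ii}^2$. From $C_{ii}^2\le\eps_i$ and $\eps_i^2\le(C^4)_{ii}\le\eps_i$ we get
\begin{equation}\label{eq:basic}
\sum_i\eps_i^3\le\Omega=\sum_i\eps_i\kappa_i\le2\sum_i\eps_i^2\le2\Theta .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:loss}}\label{app:loss}
For symmetric $Y$, the fourth moments of the uniform distribution on the sphere give $\E(u^\top Yu)^2=[2\|Y\|_F^2+(\tr Y)^2]/[p(p+2)]$. Taking $Y=N_i-M_i$, whose trace is $r_i-1$, proves Eq.~\eqref{eq:frob}. In the basis $\tilde Z$, the matrix $N_i$ is diagonal, and the diagonal of $M_i$ is the $i$-th row of $\GDA^{\tilde Z}$, which sums to one. Separating diagonal from off-diagonal entries proves Eq.~\eqref{eq:pyth}. \qed

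\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{app:upper}
Encode a subset $S$ by the diagonal matrix $s$ with $s_{ii}=1$ for $i\in S$ and $s_{ii}=-1$ otherwise. We pair each subset with its complement, as is done in paired sampling of Shapley values \citep{covert2021}.

\begin{lemma}\label{lem:pair}
For every $S\subseteq P$, \ $\|\Pi_S-\Pi_{S^c}-s\|_F^2\le36\,\Theta$.
\end{lemma}

\begin{proof}
Let $\mathbb R^S$ be the coordinate subspace indexed by $S$. For a symmetric matrix $H$, let $\Phi_H$ be the orthogonal reflection that fixes $e^H\mathbb R^S$. Take $H=\frac12\log G$. The range of $\Pi_S$ is $e^H\mathbb R^S$, and the range of $I-\Pi_{S^c}$ is $e^{-H}\mathbb R^S$. Hence
\[
\Pi_S-\Pi_{S^c}=\tfrac12(\Phi_H+\Phi_{-H}).
\]
Let $n$ be the number of eigenvalues of $H$ outside $[-1,1]$, and obtain $H_1$ by setting them to zero. The spaces $e^{H}\mathbb R^S$ and $e^{H_1}\mathbb R^S$ have equal dimension and share a subspace of codimension at most $n$. Therefore $\|\Phi_H-\Phi_{H_1}\|_F^2\le8n$, and the same holds for $-H$ and $-H_1$.

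The projection $\Pi$ onto $e^{aH_1}\mathbb R^S$ has derivative $(I-\Pi)H_1\Pi+\Pi H_1(I-\Pi)$ with respect to $a$. So $\Phi=\Phi_{aH_1}$ satisfies
\[
\Phi'=H_1-\Phi H_1\Phi,\qquad \Phi''=2\Phi H_1\Phi H_1\Phi-H_1^2\Phi-\Phi H_1^2 .
\]
H\"older's inequality for Schatten norms gives $\|H_1\Phi H_1\|_F\le\|H_1^2\|_F$, and hence $\|\Phi''\|_F\le4\|H_1^2\|_F$. Since $\Phi_0=s$, Taylor's formula gives $\|\frac12(\Phi_{H_1}+\Phi_{-H_1})-s\|_F\le2\|H_1^2\|_F$. With $h_k$ the eigenvalues of $H$, we conclude that
\[
\|\Pi_S-\Pi_{S^c}-s\|_F^2\le\big(2\|H_1^2\|_F+\sqrt{8n}\big)^2\le12\sum_k\min\{1,h_k^4\}.
\]
Finally, $C=\tanh H$ and $\min\{1,h^4\}\le(\tanh h/\tanh1)^4\le3\tanh^4h$.
\end{proof}

For $\tau\in(-1,1)$ let $S=S_t$ with $t=(1+\tau)/2$. The diagonal matrix $\xi=s-\tau I$ has independent centered entries $\xi_i$ of variance $1-\tau^2$. For a matrix-valued function $Y$ of $S$, define its \emph{linear coefficients}
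\[
\partial_iY=\frac{\E[Y\xi_i]}{1-\tau^2}=\tfrac12\E\big[Y(S\cup\{i\})-Y(S\setminus\{i\})\big].
\]
Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_i\|\partial_iY\|_F^2\le\frac{\E\|Y\|_F^2}{1-\tau^2}.
\end{equation}
Let $M_i(\tau)=\partial_i(2\Pi_S)$, which is the integrand in Eq.~\eqref{eq:M}. Let $\bar M_i(\tau)=\frac12[M_i(\tau)+M_i(-\tau)]$. Then $M_i=\int_0^1\bar M_i(\tau)\,d\tau$ and $\bar M_i(\tau)-E_i=\partial_i(\Pi_S-\Pi_{S^c}-s)$. Lemma~\ref{lem:pair} and Eq.~\eqref{eq:bessel} yield
\begin{equation}\label{eq:tail}
\nn{\bar M(\tau)-E}\le\frac{6\,\Theta^{1/2}}{\sqrt{1-\tau^2}}.
\end{equation}
Integrating gives $\nn{M-E}\le3\pi\Theta^{1/2}$, and Eq.~\eqref{eq:frob} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
We have $\Psi=\psi(C)$, where $\psi(x)=1-\sqrt{1-x^2}\,\mathrm{artanh}(x)/x$. Equivalently, $\psi(\tanh h)=1-h/\sinh h$. On $(-1,1)$,
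\begin{equation}\label{eq:psi}
x^2/6\le\psi(x)\le x^2,\qquad \psi(x)=x^2/6+O(x^4).
\end{equation}
The upper bound follows from $\mathrm{artanh}(x)/x\ge1$. The lower bound follows from $\sinh h/h\ge1+h^2/6$ and $h^2\ge x^2(1+2x^2/3)$.

Put $\psi_i=\Psi^\circ e_i$ and $Q_i=(c_ic_i^\top)^\circ$. Let $A_i$ be the diagonal matrix formed from the $i$-th row of $\CayA$, and define
\begin{equation}\label{eq:Mhat}
\hat M_i=A_i-\left(e_i\psi_i^\top+\psi_ie_i^\top\right)+\tfrac13Q_i .
\end{equation}
The three terms occupy disjoint sets of entries, so $\sum_i\|\hat M_i-A_i\|_F^2=\Lambda$. Also $|\psi_i|^2\le(C^4)_{ii}$ and $\|Q_i\|_F^2\le\eps_i^2\le(C^4)_{ii}$. Thus $\Lambda\lesssim\Theta$ and $\nn{\hat M-E}^2\lesssim\Theta$.

The next lemma expands a random sub-model around a ridge fit. Such expansions are familiar from the coherent potential approximation \citep{soven1967}, and the link between random sub-models and ridge regression appears in \citet{lejeune2020}. Here a rank argument removes the need for any bound on the condition number.

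\begin{lemma}\label{lem:expand}
For each $a\in(0,1)$ there is $K_a$ such that $\nn{M-\hat M}\le K_a\Omega^{1/2}+O(\Theta^{1/2}\arccos a)$.
\end{lemma}

\begin{proof}
In Steps 1--3 we fix $|\tau|\le a$ and allow constants to depend on $a$. A tuple $Y$ is called \emph{negligible} if $\nn Y^2\lesssim\Omega$. By Eq.~\eqref{eq:bessel}, a random matrix with $\E\|Y\|_F^2\lesssim\Omega$ has negligible linear coefficients.

\emph{Step 1: an exact formula.} Let $T=(I-C^2)^{1/2}$, so that $G^{\pm1/2}=T^{-1}(I\pm C)$. Then
\begin{equation}\label{eq:mobius}
2\Pi_S-I=C+T(s+C)^{-1}T .
\end{equation}
Indeed, for $w\in\mathbb R^S$ we have $(I+C)w=(s+C)w$, so the right side maps $G^{1/2}w$ to $T^{-1}(C+C^2+T^2)w=G^{1/2}w$. For $w\in\mathbb R^{S^c}$ we have $(I-C)w=-(s+C)w$, so it maps $G^{-1/2}w$ to its negative.

Put $F=C(I+\tau C)^{-1}$ and $V=T(I+\tau C)^{-1}$. Since $(s+C)^{-1}=s(I+Cs)^{-1}$ and $I+Cs=(I+\tau C)(I+F\xi)$, Eq.~\eqref{eq:mobius} becomes
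\begin{equation}\label{eq:centered}
2\Pi_S-I=C+\tau TV+V\xi(I+F\xi)^{-1}V .
\end{equation}
As functions of $C$, we have $F=C+O(C^2)$ and $V=I-\tau C+O(C^2)$. Hence $\|F\|,\|V\|\lesssim1$ and
\begin{equation}\label{eq:cols}
|Fe_i|+|(V-I)e_i|\lesssim\eps_i^{1/2},\qquad
|Fe_i-c_i|+|(V-I)e_i+\tau c_i|\lesssim\kappa_i^{1/2}.
\end{equation}
In particular $|F_{ii}|\lesssim\kappa_i^{1/2}$ and $\|F^dF\|_F^2\lesssim\Omega$.

\emph{Step 2: truncation.} Let $Y=I-F\xi+(F\xi)^2$ and $B=(F\xi)^3$, so that $(I+F\xi)Y=I+B$. We claim that
\[
R=V\xi\left[(I+F\xi)^{-1}-Y\right]V\quad\text{satisfies}\quad\|R\|_F\lesssim\|B\|_F .
\]
Split the singular value decomposition of $B$ as $B=B_1+B_2$, where $\|B_1\|\le1/2$ and $B_2$ has rank at most $4\|B\|_F^2$. Since $(I+F\xi)Y(I+B_1)^{-1}=I+B_2(I+B_1)^{-1}$, the matrix $(I+F\xi)^{-1}-Y(I+B_1)^{-1}$ also has rank at most $4\|B\|_F^2$. Thus $R=R_1+R_2$, where
\[
R_1=V\xi Y\left[(I+B_1)^{-1}-I\right]V
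\]
and $R_2$ has rank at most $4\|B\|_F^2$. Clearly $\|R_1\|\lesssim1$ and $\|R_1\|_F\lesssim\|B\|_F$. The left side of Eq.~\eqref{eq:centered} is an orthogonal matrix, so $\|R\|\lesssim1$. Hence $\|R_2\|\lesssim1$, and the rank bound gives $\|R_2\|_F\lesssim\|B\|_F$. This proves the claim.

Next, $\|B\|_F\le2\|F\xi F\xi F\|_F$. Split the middle factor as $F^d+F^\circ$. The first part contributes $O(\|F^dF\|_F)$. For the second, the products $\xi_j\xi_k$ with $j<k$ are orthogonal, so
\[
\E\|F\xi F^\circ\xi F\|_F^2\le4\sum_{j<k}F_{jk}^2|Fe_j|^2|Fe_k|^2\le2\sum_j|Fe_j|^6\lesssim\Omega .
\]
Therefore $\E\|R\|_F^2\lesssim\Omega$. Replacing $\xi F\xi F\xi$ by $\xi F^\circ\xi F^\circ\xi$ costs a further $O(\|F^dF\|_F)$. Up to a negligible tuple, we have shown that
\[
M_i(\tau)=V\,\partial_i\left(\xi-\xi F\xi+\xi F^\circ\xi F^\circ\xi\right)V .
\]

\emph{Step 3: the linear coefficients.} We have $\xi_j^2=1-\tau^2-2\tau\xi_j$, and a product of two or three distinct $\xi_j$ has no linear coefficients. The last expression therefore equals
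\[
(1+2\tau F_{ii})VE_iV+(1-\tau^2)\,V(F^\circ E_iF^\circ)^dV .
\]
In the second term, Eq.~\eqref{eq:cols} lets us replace $F^\circ e_i$ by $c_i$ with error $O(\sqrt{\eps_i\kappa_i})$. The two factors $V$ may then be dropped, because
\[
\sum_i\|(V-I)(c_ic_i^\top)^d\|_F^2\lesssim\sum_{i,j}C_{ij}^4\eps_j\le\sum_j\eps_j^3\le\Omega .
\]
By Eq.~\eqref{eq:cols} again, the first term is
\[
\left[1+2(\tau F+V-I)_{ii}\right]E_i+E_iV^\circ+V^\circ E_i+\tau^2c_ic_i^\top+O(\sqrt{\eps_i\kappa_i}).
\]
Now $\tau F+V-I=(T-I)(I+\tau C)^{-1}=-C^2/2+O(|C|^3)$. Both $(|C|^3)_{ii}$ and $C_{ii}^2$ are at most $\sqrt{\eps_i\kappa_i}$, so the bracket equals $1-|c_i|^2+O(\sqrt{\eps_i\kappa_i})$. Collecting terms, $M_i(\tau)=A_i+E_iV^\circ+V^\circ E_i+\tau^2Q_i$ up to a negligible tuple.

\emph{Step 4: integration.} Averaging over $\pm\tau$ replaces $V$ by $\bar V=T(I-\tau^2C^2)^{-1}$. For $0\le\tau<1$ put
\[
\hat M_i(\tau)=A_i+E_i\bar V^\circ+\bar V^\circ E_i+\tau^2Q_i .
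\]
Since $\int_0^1\bar V\,d\tau=I-\Psi$, we have $\int_0^1\hat M_i(\tau)\,d\tau=\hat M_i$. For $\tau\le a$, Step 3 gives $\nn{\bar M(\tau)-\hat M(\tau)}\le K_a\Omega^{1/2}$. For every $\tau$ and $|x|<1$,
\[
-x^2\le\frac{\sqrt{1-x^2}}{1-\tau^2x^2}-1\le\frac1{\sqrt{1-\tau^2x^2}}-1\le\frac{x^2}{\sqrt{1-\tau^2}},
\]
where the last step uses convexity in $x^2$. Hence $\nn{\hat M(\tau)-E}\lesssim\Theta^{1/2}/\sqrt{1-\tau^2}$ with an absolute constant. Together with Eq.~\eqref{eq:tail}, this bounds the integral over $[a,1)$ by $O(\Theta^{1/2}\arccos a)$.
\end{proof}

The second lemma shows that no change of basis removes the off-diagonal part of $\hat M$.

\begin{lemma}\label{lem:rigid}
For every ORM and every $\eta\in(0,1/10)$, \ $\nn{\hat M-N}^2\ge\Lambda-O(\eta\Theta+\eta^{-6}\Omega)$.
\end{lemma}

\begin{proof}
Since $\Lambda\lesssim\Theta$, we may assume that $\Omega\le\eta^6\Theta$ and $\nn{\hat M-N}^2\le\Lambda$. Then $d_i=\|N_i-E_i\|_F$ satisfies $\sum_id_i^2\lesssim\Theta$. Let $\mathcal J=\{i:d_i\le\eta\}$. We have $|\mathcal J^c|\lesssim\Theta/\eta^2$, and the Cauchy--Schwarz inequality gives
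\begin{equation}\label{eq:outside}
\sum_{i\notin\mathcal J}\left(|\psi_i|^2+\|Q_i\|_F^2\right)\le2\sum_{i\notin\mathcal J}(C^4)_{ii}\le2\left(|\mathcal J^c|\,\Omega\right)^{1/2}\lesssim\eta^2\Theta .
\end{equation}

Let $i\in\mathcal J$. By the Hoffman--Wielandt inequality, some $k$ has $\|N_i-\tilde z_k\tilde z_k^\top\|_F\le d_i$. Then $\|\tilde z_k\tilde z_k^\top-E_i\|_F\le2d_i$, so one of $\pm\tilde z_k$ is within $2d_i$ of $e_i$. Different $i\in\mathcal J$ thus give different $k$. After relabeling the basis and changing signs, which does not alter $N$, we may assume that
\[
\tilde z_i=e_i+g_i,\qquad |g_i|\le2d_i,\qquad \sum_k(a_{ik}-1_{\{k=i\}})^2\le d_i^2\qquad(i\in\mathcal J).
\]
We bound two disjoint groups of off-diagonal entries of $\hat M_i-N_i$, for $i\in\mathcal J$.

\emph{Entries in row or column $i$.} Since $N_ie_i=a_{ii}\tilde z_i-N_ig_i$ and $e_i^\top g_i=-|g_i|^2/2$, we have $N_i^\circ e_i=g_i+O(d_i^2)$. These entries therefore contribute
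\[
2\sum_{i\in\mathcal J}|\psi_i+g_i|^2-O(\eta\Theta).
\]
By Eq.~\eqref{eq:outside} and the symmetry of $\Psi$, deleting the coordinates of each $\psi_i$ outside $\mathcal J$ changes this by $O(\eta\Theta)$. The sum then becomes $\sum_{i\in\mathcal J}|\tilde z_i-Ue_i|^2$, where $U=I-\Psi^\circ_{\mathcal J\mathcal J}$ is padded with zeros. Now $U\succeq0$, because $\Psi^\circ\preceq\Psi\preceq I$. Hence $\sum_{i\in\mathcal J}\tilde z_i^\top Ue_i\le\tr U$, which is the minimality property of \citet{johnson1966}. The sum is thus at least $\|\Psi^\circ_{\mathcal J\mathcal J}\|_F^2$. Using Eq.~\eqref{eq:outside} once more, this group contributes at least $2\|\Psi^\circ\|_F^2-O(\eta\Theta)$.

\emph{The remaining off-diagonal entries.} These contribute at least
\[
\sum_{i\in\mathcal J}\left[\tfrac19\|Q_i\|_F^2-\tfrac23\tr(Q_iN_i)\right].
\]
By Eq.~\eqref{eq:outside}, it remains to show that $\sum_{i\in\mathcal J}\tr(Q_iN_i)=O(\eta\Theta)$. Put $b_{ik}=\tilde z_k^\top Q_i\tilde z_k$, so that
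\[
\tr(Q_iN_i)=b_{ii}+\sum_k(a_{ik}-1_{\{k=i\}})\,b_{ik}.
\]
As $Q_ie_i=0$, we have $|b_{ii}|\le\eps_i|g_i|^2\le4\eta\eps_id_i$, and these terms sum to $O(\eta\Theta)$. By the Cauchy--Schwarz inequality, it now suffices to prove
\begin{equation}\label{eq:bik}
\sum_{i,k}b_{ik}^2\lesssim\eta^2\Theta .
\end{equation}
For any vector $w$ we have $w^\top Q_iw=(C^\circ w)_i^2-\sum_{j\ne i}C_{ij}^2w_j^2$. Since $\|C^\circ\|\le2$, this gives $\sum_i|w^\top Q_iw|\le5|w|^2$. For any index set $\mathcal I$ it follows that
\begin{equation}\label{eq:quart}
\sum_{i\in\mathcal I}(w^\top Q_iw)^2\le5|w|^4\max_{i\in\mathcal I}\eps_i .
\end{equation}
For $k\in\mathcal J$, write $b_{ik}=2g_k^\top Q_ie_k+g_k^\top Q_ig_k$. The squares of the first terms sum to at most $16\eta^2\sum_i\|Q_i\|_F^2$. Those of the second sum to at most $5\sum_{k\in\mathcal J}|g_k|^4$. Both sums are $O(\eta^2\Theta)$.

For $k\notin\mathcal J$, the indices $i$ with $\eps_i\le\eta^4$ contribute at most $5\eta^4|\mathcal J^c|\lesssim\eta^2\Theta$, by Eq.~\eqref{eq:quart}. Any other $i$ has $\sum_kb_{ik}^2\le\|Q_i\|_F^2\le\eps_i^3/\eta^4$, so these indices contribute at most $\Omega/\eta^4\le\eta^2\Theta$. This proves Eq.~\eqref{eq:bik}.
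\end{proof}

To finish, let $e=\nn{M-\hat M}$. Eq.~\eqref{eq:frob}, the triangle inequality and Lemma~\ref{lem:rigid} give
\[
L(Z_W,\CayA)\le(\Lambda^{1/2}+e)^2,\qquad
L_{\min}\ge\Lambda-O(\eta\Theta+\eta^{-6}\Omega)-2\Lambda^{1/2}e .
\]
Comparing the diagonals of $M_i$ and $\hat M_i$ gives $\|\CayA-\GDA^{Z_W}\|_F\le e$. Choose $\eta$ small, and choose $a$ close to one in Lemma~\ref{lem:expand}. Since $\Lambda\lesssim\Theta$ and $2\sqrt{\Theta\Omega}\le\theta\Theta+\Omega/\theta$ for all $\theta>0$, Eq.~\eqref{eq:sharp} follows.

For Eq.~\eqref{eq:floor}, Eq.~\eqref{eq:psi} gives $\|\Psi\|_F^2\ge\Theta/36$ and $\sum_i\Psi_{ii}^2=\sum_i\eps_i^2/36+O(\Omega)$. Also $|c_i|^4\ge\eps_i^2-2\eps_iC_{ii}^2$. Hence
\[
2\|\Psi^\circ\|_F^2\ge\frac{\Theta-\sum_i\eps_i^2}{18}-O(\Omega),\qquad
\frac19\sum_i\|Q_i\|_F^2\ge\frac{\sum_i\eps_i^2-\sum_{i\ne j}C_{ij}^4}{18}-O(\Omega).
\]
Adding these bounds and enlarging $K_\zeta$ completes the proof. \qed

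\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{app:lower}
The main step is to construct good weights from the mere existence of a good basis.

\begin{lemma}\label{lem:median}
For every $\Sigma$ there is a $W$ such that $\sum_i\eps_i^2\lesssim L(\tilde Z,I)$ for every orthonormal basis $\tilde Z$.
\end{lemma}

\begin{proof}
Let $y_i=W_{ii}x_i$, and let $v_i(S)$ be the squared distance from $y_i$ to the span of the predictors in $S\setminus\{i\}$. It is a decreasing function of $S$. Choose $W_{ii}$ so that $1$ is a median of $v_i(S_{1/2})$. Fix $\tilde Z$ and put $\delta_i=1-\tilde z_i^\top M_i\tilde z_i$. By Eq.~\eqref{eq:frob}, $\sum_i\delta_i^2\le L(\tilde Z,I)$.

\emph{Step 1: residual variances are stable.} Let $S\subseteq S'$, $q=q_i(S)$ and $q'=q_i(S')$. The second residual is an orthogonal projection of the first, so $(q^\top q')^2=v_i(S')/v_i(S)$. Therefore
\[
1-\frac{v_i(S')}{v_i(S)}=\tfrac12\|qq^\top-q'q'^\top\|_F^2\le2\left[1-(q^\top\tilde z_i)^2\right]+2\left[1-(q'^\top\tilde z_i)^2\right].
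\]
Couple the sets $S_t$ increasingly by giving the indices independent uniform arrival times. Apply the last inequality to $S_t\subseteq S_{t'}$, and average over $t\in[0,\frac1{20}]$ and $t'\in[\frac{19}{20},1]$. By Eq.~\eqref{eq:M} and monotonicity,
\begin{equation}\label{eq:nested}
\E\left[1-\frac{v_i(S_{t_2})}{v_i(S_{t_1})}\right]\le40\,\delta_i\qquad\text{for }\tfrac1{20}\le t_1\le t_2\le\tfrac{19}{20}.
\end{equation}
Define $f_i^+=(1-1/v_i)_+$ and $f_i^-=(1-v_i)_+$. Let $S$ and $S'$ be independent copies of $S_{1/20}$ and $S_{1/2}$. The event $v_i(S')\le1$ has probability at least $1/2$ and is independent of $S$. On this event, $1-v_i(S\cup S')/v_i(S)\ge f_i^+(S)$. So Eq.~\eqref{eq:nested} gives $\E f_i^+(S_{1/20})\le80\delta_i$. The same argument, with $S$ a copy of $S_{19/20}$, the pair $S\cap S'\subseteq S$ and the event $v_i(S')\ge1$, gives $\E f_i^-(S_{19/20})\le80\delta_i$.

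\emph{Step 2: squaring the bound.} We use the device of \citet{bollobas1987} for monotone events. For $t\ge1/10$, the set $S_t$ can be coupled to contain two independent copies $S,S'$ of $S_{1/20}$. Since $f_i^+$ is decreasing, $f_i^+(S_t)^2\le f_i^+(S)f_i^+(S')$. For $t\le9/10$, it can be coupled to lie inside two independent copies of $S_{19/20}$, and $f_i^-$ is increasing. Hence
\begin{equation}\label{eq:square}
\E\left[f_i^\pm(S_t)^2\right]\le(80\,\delta_i)^2\qquad\text{for }\tfrac1{10}\le t\le\tfrac9{10}.
\end{equation}

\emph{Step 3: from sub-models to ridge regression.} Let $\Gamma=G(G+\frac12I)^{-1}$ and $\alpha_i=(\frac23-\Gamma_{ii})_+$. We show that
\begin{equation}\label{eq:alpha}
\sum_i\alpha_i^2\lesssim\sum_i\delta_i^2 .
\end{equation}
Let $S$ and $S'$ now be independent copies of $S_{1/2}$ and $S_{4/5}$, so that $S\cup S'$ is a copy of $S_{9/10}$. Let $\mathcal B=\{j\notin S:v_j(S)>2\}$. By Eq.~\eqref{eq:square} and Markov's inequality, $\E|\mathcal B|\lesssim\sum_j\delta_j^2$.

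Let $\Gamma'$ be the analogue of $\Gamma$ for the predictors outside $\mathcal B$. By block inversion of $G+\frac12I$, the difference $\Gamma'-\Gamma_{\mathcal B^c\mathcal B^c}$ is positive semidefinite, with rank at most $|\mathcal B|$ and norm at most one. Thus
\[
\sum_{i\notin\mathcal B}(\Gamma'_{ii}-\Gamma_{ii})^2\le|\mathcal B| .
\]
Fix $i\notin S\cup\mathcal B$. As in Eq.~\eqref{eq:sigma}, $\Gamma'_{ii}=\sigma/(\sigma+\frac12)$, where
\[
\sigma=\min_\beta\Big\{\Big|y_i-\sum_j\beta_jy_j\Big|^2+\tfrac12|\beta|^2\Big\}
\]
and $j$ runs over the complement of $\mathcal B\cup\{i\}$. Let $\beta$ be the minimizer and put $\bar y_j=(I-\Pi_S)y_j$. Then $|\bar y_j|^2\le2$ for all such $j$, and
\begin{align*}
\E[v_i(S\cup S')\mid S]
&\le\E\Big[\Big|\bar y_i-\tfrac54\sum_j1_{\{j\in S'\}}\beta_j\bar y_j\Big|^2\,\Big|\,S\Big]\\
&=\Big|\bar y_i-\sum_j\beta_j\bar y_j\Big|^2+\tfrac14\sum_j\beta_j^2|\bar y_j|^2\le\sigma .
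\end{align*}
It follows that $\frac23-\Gamma'_{ii}\le(1-\sigma)_+\le\E[f_i^-(S\cup S')\mid S]$. Using $\alpha_i\le1$ for $i\in\mathcal B$, we obtain
\[
\sum_{i\notin S}\alpha_i^2\le3|\mathcal B|+2\sum_i\E\left[f_i^-(S\cup S')^2\mid S\right].
\]
The left side has expectation $\frac12\sum_i\alpha_i^2$. So Eq.~\eqref{eq:square} proves Eq.~\eqref{eq:alpha}.

\emph{Step 4: duality.} Step 3 used nothing about $G$ except Eq.~\eqref{eq:square}. Consider predictors with Gram matrix $G^{-1}$. By Jacobi's identity for complementary minors, their residual variances are $1/v_i(S^c)$. They therefore also satisfy Eq.~\eqref{eq:square}, with the roles of $f_i^+$ and $f_i^-$ exchanged. Their matrix $\Gamma$ is $I-G(G+2I)^{-1}$. Hence $\alpha_i^*=([G(G+2I)^{-1}]_{ii}-\frac13)_+$ also satisfies Eq.~\eqref{eq:alpha}. For $\mu>0$,
\[
\left(\frac{\mu-1}{\mu+1}\right)^2\le\frac98\cdot\frac{(\mu-1)^2}{(\mu+\frac12)(\mu+2)}
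=\frac{27}8\left[\Big(\frac23-\frac\mu{\mu+\frac12}\Big)+\Big(\frac\mu{\mu+2}-\frac13\Big)\right].
\]
Applying this inequality to $G$ and taking diagonal entries gives $\eps_i\le\frac{27}8(\alpha_i+\alpha_i^*)$. The lemma follows.
\end{proof}

Take $W$ from Lemma~\ref{lem:median} and apply Eq.~\eqref{eq:floor} with $\zeta=1/36$. Both $\Omega$ and $\sum_{i\ne j}C_{ij}^4$ are at most $2\sum_i\eps_i^2$. Hence
\[
\frac{\Theta_*}{36}\le\frac{\Theta_W}{36}\le L_{\min}+O\Big(\sum_i\eps_i^2\Big)\lesssim L(\tilde Z,I).
\]
Finally, $L(\tilde Z,I)\le2L(\tilde Z,A)+2\|A-I\|_F^2$ by Eq.~\eqref{eq:frob}. \qed

\subsection{Proof of Theorem~\ref{thm:balance}}\label{app:balance}
\emph{Existence and convergence.} For $W=\diag(\nu)^{-1/2}$, Eq.~\eqref{eq:sigma} gives $C_{ii}=1-2\nu_i/(\sigma_i(\nu)+\nu_i)$. So $W$ is balanced exactly when $\nu=\sigma(\nu)$. Let $\beta$ be the minimizer in Eq.~\eqref{eq:sigma}, with $\beta_i=0$. Then $\partial\log\sigma_i/\partial\log\nu_j=\nu_j\beta_j^2/\sigma_i\ge0$. The squared residual in Eq.~\eqref{eq:sigma} is at least $1/\VIF_i$, and $\sigma_i\le1$, so these derivatives sum to at most $1-1/\VIF_i$. Thus $\log\nu\mapsto\log\sigma(\nu)$ is a contraction of $\mathbb R^p$ in the maximum norm. Banach's theorem gives existence, uniqueness and geometric convergence.

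\emph{Comparison with other weights.} Let $W$ be arbitrary, and let $\ell_k=\log\mu_k$. Write $G_b=W_b\Sigma W_b=UGU$ with $U=\diag(e^{\theta_i/2})$. Fix $0<a\le1$. We first show that
\begin{equation}\label{eq:weak}
\#\{i:\theta_i>a\}\le\frac9a\sum_{k:\,\ell_k<-a/2}\min\{1,|\ell_k|\}.
\end{equation}
Obtain $G'$ from $G$ by raising the eigenvalues below $e^{-a/2}$ to that value, one at a time. Each step is a positive rank-one update of $UGU$, so it lowers $\tr(I+UGU)^{-1}$ by at most one. It also increases the logarithms of the eigenvalues of $UGU$ by a total of at most $|\ell_k|$. Since $x\mapsto1/(1+e^x)$ is $1$-Lipschitz, it lowers the trace by at most $|\ell_k|$ as well. Hence
\[
(I+G_b)^{-1}-(I+UG'U)^{-1}
\]
is positive semidefinite, with trace at most the sum in Eq.~\eqref{eq:weak}. By balance, the first matrix has all diagonal entries equal to $1/2$. If $\theta_i>a$, then $G'\succeq e^{-a/2}I$ shows that the $i$-th diagonal entry of the second is at most $1/(1+e^{a/2})\le1/2-a/9$. This proves Eq.~\eqref{eq:weak}.

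Next, suppose that $w$ vanishes on $\{i:\theta_i>a\}$ and that $Uw$ is orthogonal to the eigenvectors of $G$ with $\ell_k>a$. Then $w^\top G_bw\le e^{2a}|w|^2$. By the min--max principle, $G_b$ has at most $\#\{k:\ell_k>a\}+\#\{i:\theta_i>a\}$ eigenvalues above $e^{2a}$.

The Cayley transform of $G_b^{-1}=U^{-1}G^{-1}U^{-1}$ also has zero diagonal, so both arguments apply to the inverses. The number $n(a)$ of eigenvalues of $G_b$ outside $[e^{-2a},e^{2a}]$ therefore satisfies
\[
n(a)\le\#\{k:|\ell_k|>a\}+\frac9a\sum_{k:\,|\ell_k|>a/2}\min\{1,|\ell_k|\}.
\]
Since $|\tanh(\ell/2)|$ and $\min\{1,|\ell|\}$ agree up to absolute factors,
\[
\Theta_b\lesssim\int_0^1a^3n(a)\,da\lesssim\sum_k\min\{1,|\ell_k|\}^4\lesssim\Theta_W .
\]
Taking the infimum over $W$ gives $\Theta_b\le K_2\Theta_*$. The last assertion follows from Theorem~\ref{thm:main}. \qed

\subsection{Proofs for Section~\ref{sec:bench}}\label{app:bench}

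\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Take $W=I$. Then $\|C\|\to0$ and $\Theta=(1+o(1))\tr(\Sigma-I)^4/16$. From $\Sigma=I+2C+O(C^2)$ and $\Sigma_{ii}=1$ we get $|C_{ii}|\lesssim\eps_i$. Hence $\Omega\lesssim\|C\|^2\Theta=o(\Theta)$.

Since $\Sigma^{1/2}=I+C+O(C^2)$, the off-diagonal part of its $i$-th column is $c_i+O(\kappa_i^{1/2})$. The Cauchy--Schwarz inequality gives
\[
\sum_{j\ne i}|\CorPA_{ij}-\CayA_{ij}|\lesssim\sqrt{\eps_i\kappa_i}.
\]
Both matrices have unit row-sums, so their $i$-th diagonal entries differ by no more than this. Thus $\|\CorPA-\CayA\|_F^2\lesssim\Omega$. Now apply Eq.~\eqref{eq:frob}, Eq.~\eqref{eq:120} and Theorem~\ref{thm:sharp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:factor}]
Let $W$ be the inverse square root of the diagonal matrix. At most $k$ eigenvalues of $G$ differ from one, so $\Theta_*\le k$ and $\Theta_b\le K_2k$. Apply Theorem~\ref{thm:main}(i) and Eq.~\eqref{eq:120}.
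\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cs}]
Take $W=(1-\rho)^{-1/2}I$, so that $Z_W=Z$. Then $C=\gamma J_p/p$ and $\Psi=\psi(\gamma)J_p/p$, where $\gamma\to1$ and $\psi(\gamma)\to1$. Hence $\Theta\to1$, $\sum_i\eps_i^2\le1/p$, $\Omega\to0$ and $\Lambda\to2$. Theorem~\ref{thm:sharp} gives $L_{\min}\to2$, $L(Z,\GDA^Z)\to2$ and $\|\GDA^Z-I\|_F\to0$. By Eq.~\eqref{eq:pyth}, every doubly stochastic $A$ therefore has
\[
L(Z,A)=(1+o(1))\left(2+\|A-I\|_F^2\right).
\]
By Proposition~3 of \citet{chang2026}, $\CorPA$ and $\RegPA$ have the form $(1-p\alpha)I+\alpha J_p$, with
\[
\alpha_C=\frac{(\sqrt{\lambda_1}-\sqrt{1-\rho})^2}{p^2},\qquad \alpha_R=\frac{\alpha_C}{\lambda_1-\rho},
\]
respectively. For such a matrix $\|A-I\|_F^2=(p-1)p^2\alpha^2$. This is $(1+o(1))\lambda_1^2/p$ for $\CorPA$ and $O(1/p)$ for $\RegPA$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unequal}]
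Let $H$ be the $2\times2$ correlation matrix with off-diagonal entry $\gamma$. Since $\Sigma\succeq I_m\otimes\Delta H\Delta$, every VIF is at most $25/[9(1-\gamma^2)]$. Take $W=I_m\otimes\Delta^{-1}$. All but two eigenvalues of $G$ equal $1\pm\gamma$, so $\Theta_W\le2+O(p\gamma^4)=O(1)$. Theorems~\ref{thm:main} and~\ref{thm:balance} give $L(Z_W,I)=O(1)$ and $L(Z_b,I)=O(1)$.

Now use $Z$ as the coordinate basis. Splitting $\mathbb R^m$ into the constant vectors and their orthogonal complement gives
\[
Z_W=\Sigma^{1/2}WG^{-1/2}=(I_m-J_m/m)\otimes U+(J_m/m)\otimes U',
\]
where $U$ and $U'$ are orthogonal $2\times2$ matrices and $U^\top$ is the polar factor of $H^{1/2}\Delta$. The polar factor of a $2\times2$ matrix $Y$ with positive determinant and trace is a rotation by an angle $\varphi$ with $\tan\varphi=(Y_{21}-Y_{12})/(Y_{11}+Y_{22})$. Here $\tan\varphi=(1+o(1))\gamma/14$. Each column $z$ of $Z_W$ therefore satisfies
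\[
\|(zz^\top)^\circ\|_F^2=1-\sum_kz_k^4=2\sin^2\varphi\cos^2\varphi+O(1/p)=(1+o(1))\frac{\gamma^2}{98}.
\]
By Proposition~\ref{prop:loss}, $\min_AL(Z,A)=\sum_i\|M_i^\circ\|_F^2$. The tuple $M$ is within $L(Z_W,I)^{1/2}=O(1)$ of the tuple of these matrices $zz^\top$. The minimum is thus $(1+o(1))p\gamma^2/98$, as claimed.
\end{proof}

\end{document}
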